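# MADE without Smoothing: Tight Convergence Rates and a Coverage Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The exploration method MADE (Zhang et al., 2021) adds to the reinforcement learning (RL) objective a regularizer that depends on all earlier policies. Its convergence proof needs a smoothing parameter $\lambda>0$, uses $\tilde O(1/(\lambda^2\epsilon))$ planning calls, and takes the temperature so small that the whole regularizer lies below the target accuracy $\epsilon$. We give a new analysis of the same algorithm. It converges for every temperature schedule $\tau/k^c$ with $c\ge0$ and every $\lambda\ge0$, at a rate independent of $\lambda$ and of the transition probabilities. For the unsmoothed objective and $c\le1/2$, the error after $K$ planning calls is $H^2/(\tau K^{2-c})$, up to logarithms and a polynomial in the number of state-action pairs, where $H$ is the effective horizon. At constant temperature this gives $\tilde O(1/\sqrt\epsilon)$ calls. A two-action example shows that the dependence on $H$, $\tau$ and $K$ is optimal over all constant step sizes. We also prove that the policies produced by MADE cover the environment nearly optimally.

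## 1 Introduction

Intrinsic rewards are a common way to make an RL agent explore, but few of them are derived from an explicit objective. MADE, proposed by Zhang et al. (2021), is one that is. At iteration $k$ it seeks a visitation density $d$ that maximizes

$$
L_k(d)=J(d)+\tau_k\sum_{s,a}\sqrt{\frac{d(s,a)+\lambda}{\rho^k_{\rm cov}(s,a)+\lambda}},\qquad \tau_k=\frac{\tau}{k^c}. \tag{1}
$$

Here $J$ is the expected return and $\rho^k_{\rm cov}$ is the average density of the first $k$ policies. The MADE objective proper has $\lambda=0$, and $\lambda>0$ gives a smoothed version. The algorithm plans against the gradient of (1) and adds the resulting policy to a mixture with weight $\eta$. Each new policy also changes the objective.

Theorem 1 of Zhang et al. (2021) states that, for $\lambda>0$ and suitable parameters, the mixture becomes $\epsilon$-optimal. Its proof takes $c=2$. With exact oracles, $S$ states and $A$ actions, it bounds the error after $K$ iterations by

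$$
Be^{-\eta K}+\frac{\eta}{\lambda^2}+\frac{\pi^2}{3}\,\tau SA\sqrt{1+1/\lambda},
$$

where $B$ bounds the objective. The last term does not decrease with $K$ and is handled by taking $\tau=O(\epsilon)$. It exceeds the largest possible value of the regularizer, so a policy that maximizes $J$ alone meets the same bound. This leaves open whether the algorithm optimizes (1) when the regularizer matters, and whether it explores. We answer both questions without changing the algorithm.

**1. Convergence for every schedule and every smoothing level.** Theorem 1(a) covers all $c\ge0$ and $\lambda\ge0$, and $\tau$ need not shrink with $\epsilon$. For fixed $\lambda>0$ and $c=2$, it removes the constant error term and improves the rate from $\tilde O(K^{-1})$ to $\tilde O(K^{-8/3})$.

**2. The tight rate for the unsmoothed objective.** Smoothing was introduced because the gradient of (1) is unbounded at $\lambda=0$. We show that the algorithm keeps itself away from this singularity, and that the singularity then speeds it up. Theorem 1(b) gives the rate $K^{-(2-c)}$ for $c\le1/2$, with oracle errors entering quadratically. Theorem 3 gives a matching lower bound. This range contains constant temperature, and also $c=1/2$, which yields the count-based bonus in the tabular experiments of Zhang et al. (2021).

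**3. An exploration guarantee.** Theorem 2 bounds the density ratio between any policy and the policy cover in terms of that policy's suboptimality. At constant temperature it identifies the limit of the cover as the maximizer of the return plus a log-barrier.

| Result | Setting | Error after $K$ iterations |
|---|---|---|
| Zhang et al. (2021) | $\lambda>0$, $c=2$ | $1/(\lambda^2K)+\tau\sqrt{1+1/\lambda}$ |
| Theorem 1(a) | $\lambda>0$, $c\ge0$ | $(1+1/\lambda)\,\tau K^{-c-2/3}$ |
| Theorem 1(a) | $\lambda\ge0$, $c\ge0$ | $HK^{-\min\{1,(2+c)/3\}}$ |
| Theorem 1(b) | $\lambda$ zero or small, $c\le1/2$ | $H^2/(\tau K^{2-c})$ |
| Theorem 3 (lower bound) | $\lambda=0$, $c\le1/2$ | $H^2/(\tau K^{2-c})$ |

*Table 1: Rates for large $K$, with exact oracles and a tuned step size. Logarithms and polynomial factors in $SA$ are omitted.*

## 2 Background

**Markov decision processes.** We consider a discounted Markov decision process (MDP) with $S$ states, $A$ actions, transition kernel $P$, initial distribution $\rho$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. Let $H=1/(1-\gamma)$. The visitation density of a policy $\pi$ is $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a;\pi)$. The set $\mathcal X$ of visitation densities consists exactly of the nonnegative solutions of the flow equations (Puterman, 1994)

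$$
\sum_a d(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P(s\mid s',a')\,d(s',a')\quad\text{for all }s. \tag{2}
$$

The return is $J(d)=H\langle r,d\rangle\in[0,H]$, and its maximum is $J^\star$. A pair $(s,a)$ is *reachable* if $\max_\pi d^\pi(s,a)>0$. We write $\mu_{\min}$ for the smallest of these positive maxima.

**Policy mixture and policy cover.** A mixture draws one policy at the start and follows it, so its density is the corresponding average. Given policies $\pi_1,\pi_2,\dots$, the mixture $\pi_{{\rm mix},k}$ and the cover $\rho^k_{\rm cov}$ are defined by $\pi_{{\rm mix},1}=\pi_1$ and

$$
d^{\pi_{{\rm mix},k+1}}=(1-\eta)\,d^{\pi_{{\rm mix},k}}+\eta\, d^{\pi_{k+1}},\qquad \rho^k_{\rm cov}=\frac1k\sum_{j\le k}d^{\pi_j}.
$$

**Conventions.** We assume $0<\tau\le H$, which includes the range $\tau<1$ of Zhang et al. (2021). If $\lambda>0$, the policy $\pi_1$ is arbitrary. If $\lambda=0$, sums run over reachable pairs and $\pi_1$ must visit all of them, as the uniform policy does. The notation $\lesssim$ hides constants that depend only on $c$.

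## 3 Guarantees for the adaptively regularized objective

### 3.1 The algorithm and its oracles

> **Algorithm 1** (Zhang et al., 2021, extending Hazan et al., 2019). For $k=1,\dots,K-1$:
>
> 1. Obtain estimates $\hat d_k$ of $d^{\pi_{{\rm mix},k}}$ and $\hat\rho_k$ of $\rho^k_{\rm cov}$.
> 2. Form the reward $r_k=r+\dfrac{(1-\gamma)\tau_k/2}{\sqrt{(\hat d_k+\lambda)(\hat\rho_k+\lambda)}}$.
> 3. Call the planner on $r_k$ to get $\pi_{k+1}$, and add it to the mixture with weight $\eta$.
>
> Return $\pi_{{\rm mix},K}$.

The planner returns a policy whose return under $r_k$ is within $\epsilon_p\le H$ of optimal. Each estimate $\hat d$ of a density $d$ satisfies $|\hat d-d|\le\delta(d+\lambda)$ coordinatewise, with $\delta\le1/4$. For $\lambda>0$, the guarantee $\|\hat d-d\|_\infty\le\epsilon_d$ assumed by Zhang et al. (2021) implies this with $\delta=\epsilon_d/\lambda$.

### 3.2 Convergence rates

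We measure the error by $\mathrm{Gap}_K=\max_{d\in\mathcal X}L_K(d)-L_K(d^{\pi_{{\rm mix},K}})$. Define

$$
D=SA\log\frac{2SAKH}{\tau_K},\qquad W=D\tau_K+\min\Big\{H,\frac{\tau_K}{\lambda}\Big\},\qquad \nu=\epsilon_p+\delta D\tau_K+\eta DW,
$$

with $\tau_K/0=\infty$. The quantity $\nu$ collects the errors due to planning, density estimation and the step size.

**Theorem 1.** *For each $c\ge0$ there is a constant $C_0$ such that the following holds for every MDP and every $\lambda\ge0$. Suppose that*

$$
\frac{C_0D}{K}\le\eta\le\frac1{C_0D}. \tag{3}
$$

*(a) Algorithm 1 satisfies*

$$
\mathrm{Gap}_K\lesssim\nu+\frac{D^{5/2}\,\tau_K}{(\eta K)^2}.
$$

*(b) If in addition $c\le1/2$, $\eta\ge C_0D^2/K$ and $0\le\lambda\le\dfrac{\mu_{\min}\tau_K}{C_0D(H+D\tau_K)}$, then*

$$
\mathrm{Gap}_K\lesssim\frac{D^3\nu^2}{\tau_K}.
$$

The proof is in Appendix A. To obtain Table 1, take exact oracles and $K\ge(C_0D)^3$. The step sizes $\eta=K^{-2/3}$ and $\eta=\max\{C_0D/K,\,K^{-(2+c)/3}\}$ give the two rows for part (a). In part (b), the step size $\eta=C_0D^2/K$ gives

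$$
\mathrm{Gap}_K\lesssim\frac{D^9(H+D\tau_K)^2}{\tau K^{2-c}}. \tag{4}
$$

**Remark 1.** For $\lambda=0$ and $c=0$, accuracy $\epsilon\le\tau$ takes $\tilde O(\mathrm{poly}(SA)\,H/\sqrt{\tau\epsilon})$ planning calls. The oracle errors $\epsilon_p$ and $\delta$ need only scale as $\sqrt\epsilon$. None of these bounds depends on $\mu_{\min}$ or on how poorly $\pi_1$ explores.

### 3.3 What MADE explores

Since $L_K$ depends on the algorithm's own history, a small gap does not by itself show that anything has been explored. The next result compares the output with fixed benchmarks.

**Theorem 2.** *Under (3), every policy $\pi$ satisfies*

$$
\sum_{s,a}\frac{d^\pi(s,a)+\lambda}{\rho^K_{\rm cov}(s,a)+\lambda}\lesssim D+\frac{J^\star-J(d^\pi)+\epsilon_p}{\tau_K},
$$

*and $J^\star-J(d^{\pi_{{\rm mix},K}})\lesssim D\tau_K+\nu$. Suppose further that $c=0$ and the oracles are exact. Let $d^\circ$ maximize $J(d)+\frac\tau2\sum_{s,a}\log(d(s,a)+\lambda)$ over $\mathcal X$, and let $\psi(u)=u-1-\log u$. Then*

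$$
\sum_{s,a}\psi\Big(\frac{\rho^K_{\rm cov}(s,a)+\lambda}{d^\circ(s,a)+\lambda}\Big)\lesssim\Big(D+\frac H\tau\Big)^4\Big(\eta+\frac1{\eta K}\Big).
$$

For $r=0$ and $\epsilon_p=0$, the first bound is $\tilde O(SA)$. If all pairs are reachable, no cover does better than $SA$, as one sees by taking $d^\pi$ equal to the cover. With $\eta=K^{-1/2}$, the last bound shows that every ratio inside $\psi$ tends to one.

## 4 A tabular lower bound

Consider an MDP with one state and two actions, with rewards $1$ and $0$. Let $\lambda=0$, let $\pi_1$ be uniform, and let both oracles be exact, with the planner returning deterministic policies.

**Theorem 3.** *Let $0\le c\le1/2$, $\tau\le H/10$ and $K^2\tau_K^3\ge8H^3$. For every $\eta\in(0,1)$, Algorithm 1 on this MDP satisfies*

$$
\max_{K\le k\le4K}\mathrm{Gap}_k\gtrsim\frac{H^2}{\tau K^{2-c}}.
$$

The condition on $K$ holds for all large $K$. Conversely, take $\eta=C_0D^2/K$ with $D$ evaluated at $4K$. Then Theorem 1(b) gives (4) simultaneously for all iterations in $[K,4K]$. The two bounds therefore match up to a polynomial in $D$.

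The obstruction is that each use of the worse action raises its mass in the mixture, while lowering the mass that the objective asks for. Appendix B gives the proof.

## 5 Related work

**Concave objectives in RL.** Hazan et al. (2019) optimize a fixed smooth concave function of the visitation density by the Frank–Wolfe method, with a planner as the linear oracle. Zahavy et al. (2021) give a general reduction and discuss fully corrective variants, whose linear rates depend on the geometry of the polytope. Gu et al. (2026) treat singular coverage objectives by restricting densities away from zero. In these works the objective does not change. Performative RL (Mandal et al., 2023) lets the problem react to the policy, and obtains convergence under strong quadratic regularization. To our knowledge, Zhang et al. (2021) give the only earlier guarantee for (1).

**Fast Frank–Wolfe rates.** An interior optimum is known to accelerate Frank–Wolfe. It gives linear rates with line search (Wolfe, 1970; Guélat and Marcotte, 1986) and $O(K^{-2})$ rates with prescribed steps (Chen et al., 2010; Bach et al., 2012; Wirth et al., 2023). Pokutta (2026) summarizes the current picture. Part (b) of Theorem 1 uses this classical mechanism. The earlier rates concern a fixed smooth objective and depend on its smoothness constant and on the distance from the optimum to the boundary. For (1), neither is controlled by $S$, $A$ and $H$, and both change with the iterates. Zhao and Freund (2023) obtain $O(1/K)$ for fixed barrier objectives with adaptive steps. Wan et al. (2023) bound dynamic regret for changing smooth objectives.

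**Coverage.** The link between log-barriers and coverage goes back to optimal design (Kiefer and Wolfowitz, 1960). Li et al. (2023), Amortila et al. (2024) and Ridel and Cohen (2026) design algorithms that compute covers with small density ratios. Trading coverage against suboptimality is the idea behind inverse gap weighting (Foster et al., 2021). Our proof also uses a logarithmic potential argument of the kind that is standard for policy covers (Agarwal et al., 2020). The new content of Theorem 2 is that the MADE bonus, which combines two different averages of the past, achieves such guarantees.

## 6 Discussion

The MADE algorithm optimizes its adaptive objective without smoothing or a negligible temperature, and the policies it generates form a near-optimal cover. For the unsmoothed objective with $c\le1/2$, we have determined its rate in $H$, $\tau$ and $K$ up to logarithms. We have not optimized the powers of $SA$, and we do not know whether part (a) of Theorem 1 is tight. The lower bound concerns Algorithm 1 and does not apply to all methods that use a planner. Like the original theorem, our results count oracle calls. A sample complexity bound would require implementing the oracles.

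## References

- A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
- P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
- F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. ICML, 2012.
- Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. UAI, 2010.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- X. Gu, U. Mitra, T. Javidi. From relative entropy to minimax: A unified framework for coverage in MDPs. arXiv:2601.11890, 2026.
- J. Guélat, P. Marcotte. Some comments on Wolfe's "away step". Mathematical Programming, 1986.
- E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
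- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.
- G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
- D. Mandal, S. Triantafyllou, G. Radanovic. Performative reinforcement learning. ICML, 2023.
- S. Pokutta. Frank-Wolfe beyond 1/t convergence. arXiv:2604.28006, 2026.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- Y. Wan, L. Zhang, M. Song. Improved dynamic regret for online Frank-Wolfe. arXiv:2302.05620, 2023.
- E. Wirth, T. Kerdreux, S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. AISTATS, 2023.
- P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*, 1970.
- T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.
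- T. Zhang, P. Rashidinejad, J. Jiao, Y. Tian, J. Gonzalez, S. Russell. MADE: Exploration via maximizing deviation from explored regions. arXiv:2106.10268, 2021.
- R. Zhao, R. Freund. Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. Mathematical Programming, 2023.

## A Convergence analysis of Algorithm 1

Throughout this appendix we assume (3). Constants written $C,C_1,C_2,\dots$ or hidden in $\lesssim$ do not depend on $C_0$, which is chosen last and sufficiently large. Operations on vectors are coordinatewise, and there are at most $n=SA$ coordinates.

We absorb the smoothing by working in $\mathcal Y=\mathcal X+\lambda\mathbf 1$. Put

$$
v_k=d^{\pi_k}+\lambda,\qquad x_k=d^{\pi_{{\rm mix},k}}+\lambda,\qquad \rho_k=\rho^k_{\rm cov}+\lambda,\qquad z_k=\sqrt{x_k\rho_k}.
$$

The vectors $x_k$ and $\rho_k$ are strictly positive. We measure returns in units of $\theta=\tau_K/2$:

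$$
\Delta(y)=\frac{J^\star-J(y-\lambda)}{\theta},\quad \kappa=\frac H\theta,\quad p=\frac{\epsilon_p}\theta,\quad t_k=\frac{\tau_k}{\tau_K},\quad \omega=\frac W\theta=2D+\min\{\kappa,2/\lambda\}.
$$

The function $\Delta$ is affine, takes values in $[0,\kappa]$ on $\mathcal Y$, and vanishes at some point of $\mathcal Y$. Also $p\le\kappa$ and $t_k\ge1$, with $t_k\lesssim1$ for $k\ge K/8$. Condition (3) forces $K$ to be large, so $D=n\log(nK\kappa)$ is at least each of $n$, $\log K$ and $\log\kappa$.

The two oracle guarantees give, for all $k<K$ and $y\in\mathcal Y$,

$$
\Delta(v_{k+1})+(1-2\delta)\,t_k\langle y,1/z_k\rangle\le\Delta(y)+(1+2\delta)\,t_k\langle v_{k+1},1/z_k\rangle+p. \tag{5}
$$

A *block* is a set of at most $\lceil1/\eta\rceil$ consecutive steps in $[1,K)$. If a nonnegative sequence has sum at most $M$ on every block, then its sum against the weights $e^{-\eta(m-k)/2}$, $k\le m$, is $O(M)$. We call this *summing by blocks*.

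### A.1 Proof of Theorem 1

The following estimates take the place of a global smoothness constant. They are proved in Section A.2.

**Proposition 1.** *For $K/2\le k\le K$ and $y\in\mathcal Y$:*

*(i) $\langle y,1/\rho_k\rangle+\langle y,1/z_k\rangle\lesssim D+p+\Delta(y)$.*

*(ii) $\Delta(x_k)\lesssim D+p+\eta D\omega$, and $\Delta(v_{k+1})\lesssim p+\omega$ if $k<K$.*

*(iii) If $c\le1/2$, then $\Delta(\rho_k)\lesssim D+p+\eta D\kappa$.*

*(iv) The numbers $\xi_k=\min\{1,\eta\|v_{k+1}/x_k\|_\infty\}$ have sum $\lesssim D$ on every block.*

In this subsection, all indices lie in $[K/2,K]$.

**The moving maximizer.** Let $w_k=t_k/\sqrt{\rho_k}$ and

$$
\ell_k(y)=-\Delta(y)+2\langle w_k,\sqrt y\rangle=\big(L_k(y-\lambda)-J^\star\big)/\theta.
$$

Let $y_k$ maximize $\ell_k$ on $\mathcal Y$. It is strictly positive, because $v_1>0$ and the square root has infinite slope at zero. Put $g_k(y)=\ell_k(y_k)-\ell_k(y)$ and $h_k=g_k(x_k)$, so that $\mathrm{Gap}_K=\theta h_K$.

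With $T_k=\langle w_k,\sqrt{y_k}\rangle$, first-order optimality reads

$$
\Delta(y_k)+\langle y,w_k/\sqrt{y_k}\rangle\le\Delta(y)+T_k\qquad(y\in\mathcal Y). \tag{6}
$$

In particular $\Delta(y_k)\le T_k$. By Cauchy–Schwarz and (i), $T_k^2\lesssim n\langle y_k,1/\rho_k\rangle\lesssim D(D+p+T_k)$. Hence

$$
\Delta(y_k)\le T_k\lesssim D+p,\qquad g_k(y)\le2T_k+\Delta(y). \tag{7}
$$

Let $\bar\nu=\nu/\theta=p+2\delta D+\eta D\omega$. If $\bar\nu\ge D$, then (7) and (ii) give $h_K\lesssim\bar\nu\le\bar\nu^2$, which proves both parts of the theorem.

From now on assume $\bar\nu<D$, so that $p\le D$ and $\eta\omega\le1$. Put $q_k=D+\Delta(v_{k+1})$. Proposition 1 and (7) give

$$
\Delta(x_k),\ \Delta(y_k),\ T_k,\ h_k,\ \langle x_k,1/z_k\rangle,\ \langle y_k,1/\rho_k\rangle\lesssim D,\qquad \langle v_{k+1},1/z_k+1/\rho_k\rangle\lesssim q_k\lesssim\omega. \tag{8}
$$

A single $q_k$ can be large, but its averages are small. Indeed, the update of $x_k$ gives

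$$
\eta q_k=\Delta(x_{k+1})-\Delta(x_k)+\eta\big(D+\Delta(x_k)\big),\quad\text{so}\quad\sum_{k\in I}\eta q_k\lesssim D(1+\eta|I|) \tag{9}
$$

for every interval $I\subset[K/2,K)$.

For $x>0$ we have the exact expansion

$$
\ell_k(y)=\ell_k(x)+\langle\nabla\ell_k(x),y-x\rangle-\big\langle w_k/\sqrt x,\,(\sqrt y-\sqrt x)^2\big\rangle. \tag{10}
$$

At $x=y_k$ it yields

$$
g_k(y)\ge\big\langle w_k/\sqrt{y_k},\,(\sqrt y-\sqrt{y_k})^2\big\rangle\qquad(y\in\mathcal Y). \tag{11}
$$

By Cauchy–Schwarz, every vector $\phi$ therefore satisfies

$$
|\langle\phi w_k,\sqrt y-\sqrt{y_k}\rangle|\le\langle\phi^2,w_k\sqrt{y_k}\rangle^{1/2}\sqrt{g_k(y)}. \tag{12}
$$

Now $\Delta(y)-\Delta(y_k)=g_k(y)+2\langle w_k,\sqrt y-\sqrt{y_k}\rangle$. Using (7), and (12) with $\phi=\mathbf 1$, we get

$$
|\Delta(y)-\Delta(y_k)|\lesssim\sqrt{D\,g_k(y)}\qquad\text{whenever }\Delta(y)\lesssim D. \tag{13}
$$

**Change of the objective.** Since

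$$
\frac{w_{k+1}}{w_k}=\Big(\frac k{k+1}\Big)^{c-1/2}\Big(1+\frac{v_{k+1}}{k\rho_k}\Big)^{-1/2},
$$

the vector $\phi=w_{k+1}/w_k-1$ satisfies $|\phi|\lesssim(1+v_{k+1}/\rho_k)/K$. By (8), every coordinate of $w_k\sqrt{y_k}$ is $\lesssim\sqrt D$. Thus

$$
\sigma_k:=\langle\phi^2,w_k\sqrt{y_k}\rangle^{1/2}\lesssim D^{1/4}q_k/K.
$$

For $x,y\in\mathcal Y$, inequality (12) gives

$$
\ell_{k+1}(y)-\ell_{k+1}(x)\le g_k(x)-g_k(y)+2\sigma_k\big(\sqrt{g_k(x)}+\sqrt{g_k(y)}\big).
$$

Set $y=y_{k+1}$, so that the left side is $g_{k+1}(x)\ge0$. Taking first $x=x_{k+1}$ and then $x=y_k$, we obtain

$$
\sqrt{h_{k+1}}\le\sqrt{g_k(x_{k+1})}+\sigma_k,\qquad \sqrt{g_k(y_{k+1})}\le2\sigma_k. \tag{14}
$$

**Progress of one step.** Suppose $a\ge0$ is such that $y=x_k+a(y_k-x_k)$ lies in $\mathcal Y$ and $\Delta(y)\lesssim D$. By (5), (i) and concavity,

$$
\langle\nabla\ell_k(x_k),v_{k+1}-x_k\rangle\ge\langle\nabla\ell_k(x_k),y-x_k\rangle-p-C\delta q_k\ge ah_k-p-C\delta q_k.
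$$

We bound the last term of (10) by $(\sqrt{x'}-\sqrt x)^2\le\min\{|x'-x|,(x'-x)^2/x\}$. This shows that $(\sqrt{x_{k+1}}-\sqrt{x_k})^2$ is at most $\eta\xi_kv_{k+1}$ in coordinates that increase, and at most $\eta^2x_k$ in the others. With (8) and (10),

$$
g_k(x_{k+1})\le(1-\eta a)h_k+C\eta\,(p+\delta q_k+\omega\xi_k+\eta D). \tag{15}
$$

**Proof of (a).** Take $a=1$. Let $\alpha_k=\eta q_k/(C'D)$, with $C'$ so large that (9) gives $\sum_{k\in I}\alpha_k\le(1+\eta|I|)/2$ on every interval. In particular $\alpha_k\le1$. By (14), $h_{k+1}\le(1+\alpha_k)g_k(x_{k+1})+2\sigma_k^2/\alpha_k$. Hence

$$
h_{k+1}\le e^{\alpha_k-\eta}h_k+C\eta\Big(p+\delta q_k+\omega\xi_k+\eta D+\frac{D^{3/2}q_k}{(\eta K)^2}\Big).
$$

The product of the factors $e^{\alpha_j-\eta}$ over $k\le j<K$ is at most $e^{1/2-\eta(K-k)/2}$. By (9) and (iv), the additive terms have sum $\lesssim\bar\nu+D^{5/2}/(\eta K)^2$ on each block. Unrolling from $\lceil K/2\rceil$ and summing by blocks gives

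$$
h_K\lesssim De^{-\eta K/4}+\bar\nu+\frac{D^{5/2}}{(\eta K)^2}.
$$

The first term is dominated by the last. This proves (a).

**Proof of (b).** We first show that $a$ can be taken of order $1/\sqrt{Dh_k}$.

The assumption on $\lambda$ implies $\lambda\le\tau_K/H$, so $\omega=2D+\kappa$ and $\lambda\le2\mu_{\min}/(C_0D\omega)$. Then $\eta\kappa\le1$, and (iii) gives $\Delta(\rho_k)\lesssim D$. Putting $y=\rho_k$ in (i) and in (6), we find that in every coordinate

$$
z_k/x_k=\rho_k/z_k\lesssim D,\qquad w_k\sqrt{y_k}\gtrsim1/D. \tag{16}
$$

The first inequality and (8) give $\xi_k\lesssim\eta Dq_k$. It also gives, with (i), that $y/x_k\lesssim D\omega$ for all $y\in\mathcal Y$. So for large $C_0$ we have $x_{k,i}\ge2\lambda$ at every reachable pair $i$.

By (11) and the second inequality of (16), $(\sqrt{x_{k,i}/y_{k,i}}-1)^2\lesssim Dh_k$ for every $i$. Since $1-u^{-2}\le2(u-1)$ for $u\ge1$, there is a constant $C_1$ with

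$$
1-y_{k,i}/x_{k,i}\le C_1\sqrt{Dh_k}\quad\text{for all }i.
$$

Take $a=1/(2C_1\sqrt{Dh_k})$, or $a=0$ if $h_k=0$. The point $y=x_k+a(y_k-x_k)$ satisfies $y_i\ge x_{k,i}/2\ge\lambda$ at reachable pairs, and $y_i=\lambda$ at the others. Moreover $y-\lambda$ solves (2), being an affine combination of solutions. Thus $y\in\mathcal Y$. By (13),

$$
E_k:=\Delta(x_k)-\Delta(y_k)\quad\text{satisfies}\quad|E_k|\lesssim\sqrt{Dh_k}, \tag{17}
$$

so $\Delta(y)=\Delta(x_k)-aE_k\lesssim D$. Therefore (15) applies. With $\beta=\eta/(16C_1\sqrt D)$, it gives

$$
g_k(x_{k+1})\le h_k-8\beta\sqrt{h_k}+C\eta q_k\bar\nu. \tag{18}
$$

We use $E_k$ to cancel the terms proportional to $q_k$. Since $\eta K\ge C_0D^2$, we have $\sigma_k\lesssim\eta q_kD^{-3/2}/C_0$. By (13) and (14), $\Delta(y_{k+1})-\Delta(y_k)\le C\sqrt D\sigma_k\le\eta q_k/2$. Together with the identity in (9), this gives

$$
E_{k+1}-E_k\ge\eta q_k/2-C\eta D. \tag{19}
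$$

Define

$$
\varepsilon=\frac{1}{C_2D^{3/2}},\qquad\zeta=\frac{C_3\bar\nu}{\varepsilon},\qquad G_k=\sqrt{h_k+\zeta^2},\qquad V_k=G_k-\varepsilon E_k.
$$

Choose $C_2$ so large that (17) gives $G_k/2\le V_k\le3G_k/2$, and that $\varepsilon C\eta D\le\beta$ for the constant $C$ in (19). By (14), (18) and concavity of the square root,

$$
G_{k+1}\le\sqrt{g_k(x_{k+1})+\zeta^2}+\sigma_k\le G_k-4\beta\frac{\sqrt{h_k}}{G_k}+\frac{C\eta q_k\bar\nu}{\zeta}+\sigma_k.
$$

For large $C_3$ and $C_0$, the last two terms sum to at most $\varepsilon\eta q_k/2$. Subtracting $\varepsilon$ times (19), we get

$$
V_{k+1}\le V_k-4\beta\frac{\sqrt{h_k}}{G_k}+\beta.
$$

If $h_k\ge\zeta^2$, this gives $V_{k+1}\le V_k-\beta$. If $h_k<\zeta^2$, it gives $V_{k+1}\le3\zeta+\beta\lesssim\zeta$, where we used $\eta\le\bar\nu$.

The first case cannot hold at every step of $[K/2,K)$. Otherwise $V$ would start at $O(\sqrt D)$ by (8) and fall by $\beta\lfloor K/2\rfloor\gtrsim C_0D^{3/2}$, which would make it negative. After the last step at which the second case holds, $V$ only decreases. Hence $V_K\lesssim\zeta$, and $h_K\lesssim\zeta^2\lesssim D^3\bar\nu^2$. Multiplying by $\theta$ proves (b). ∎

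### A.2 Proof of Proposition 1

**Step 1: most steps make small relative changes.** Let $\mu_i=\max_{y\in\mathcal Y}y_i$, $R=16nK\kappa$ and $f=\mu/R^2$. The floor $f$ appears only in the analysis. Define

$$
u_k=\min\Big\{1,\ \eta\Big\langle v_{k+1},\frac1{x_k+f}\Big\rangle\Big\},\qquad u'_k=\min\Big\{1,\ \Big\langle v_{k+1},\frac1{k\rho_k+f}\Big\rangle\Big\}.
$$

Call step $k$ *regular* if $u_k<1$ and $u'_k<1$.

We have $x_{k+1}+f\ge(1-\eta)(x_k+f+\eta v_{k+1})$. Also $\sum_i\log(1+b_i)\ge(\log2)\min\{1,\sum_ib_i\}$ for $b\ge0$. Therefore

$$
(\log2)\,u_k\le2n\eta+\sum_i\log\frac{x_{k+1,i}+f_i}{x_{k,i}+f_i}.
$$

The same holds for $u_k'$, with $k\rho_k$ in place of $x_k$ and without the term $2n\eta$. Both $x_k+f$ and $k\rho_k+f$ lie between $f$ and $(KR^2+1)f$. Telescoping over an interval $I\subset[1,K)$ gives

$$
\sum_{k\in I}u_k\lesssim D+n\eta|I|,\qquad\sum_{k\in I}u'_k\lesssim D. \tag{20}
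$$

So the number of irregular steps is $\lesssim n\eta K$, and by (3) it is at most $K/64$.

We claim that the floor can be dropped at regular steps:

$$
\langle v_{k+1},1/x_k\rangle\le2u_k/\eta,\qquad\langle v_{k+1},1/\rho_k\rangle\le2ku'_k. \tag{21}
$$

Let $Z=\|\mu/z_k\|_\infty$ and suppose $Z>R$. Choose $y\in\mathcal Y$ with $\langle y,1/z_k\rangle\ge Z$. Then (5) gives $Z/2\le2\kappa+\frac32\langle v_{k+1},1/z_k\rangle$, so $\langle v_{k+1},1/z_k\rangle\ge Z/4$. Some coordinate $i$ thus has $v_{k+1,i}/z_{k,i}\ge Z/(4n)$.

Since $z_{k,i}\ge\mu_i/Z$, we get $v_{k+1,i}\ge\mu_i/(4n)$, and hence $f_i\le v_{k+1,i}/(2K)$. Regularity and $\eta\ge1/K$ now force both $x_{k,i}$ and $\rho_{k,i}$ to be at least $v_{k+1,i}/(2K)$. This gives $Z\le8nK$, a contradiction.

So $z_k\ge\mu/R$. As $x_k,\rho_k\le\mu$, it follows that $x_k,\rho_k\ge z_k^2/\mu\ge f$, which proves (21). Consequently $\xi_k\le2(u_k+u'_k)$ at every step, regular or not, and (iv) follows from (20).

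**Step 2: the cover.** At a regular step, (21) and the AM–GM inequality give

$$
t_k\langle v_{k+1},1/z_k\rangle\le u_k/\eta+kt_k^2u'_k.
$$

We have $kt_k^2\lesssim K$ for $k\ge K/8$, and for all $k$ if $c\le1/2$. Summing over the regular steps in the corresponding range and using (20),

$$
\sum_kt_k\langle v_{k+1},1/z_k\rangle\lesssim KD. \tag{22}
$$

Fix $K/4\le m\le K$, and let $I$ be the set of regular steps in $[m/2,m)$. Then $|I|\ge m/4$. Since $\rho_k\le2\rho_m$ on $I$, we have $\sum_{k\in I}\rho_k\le m\rho_m$.

Next expand $\sum_{k\in I}x_k$ in terms of $v_1,\dots,v_m$. Each $v_j$ with $j\ge2$ has coefficient at most $1$. The coefficient of $v_1$ is at most $(1-\eta)^{m/2-1}/\eta$, which is also at most $1$, because $\eta K\ge C_0\log K$. Thus $\sum_{k\in I}x_k\le m\rho_m$.

It follows that $\sum_{k\in I}z_k\le m\rho_m$. By Cauchy–Schwarz, $\sum_{k\in I}1/z_k\ge m/(16\rho_m)$. Summing (5) over $I$ and using (22), we obtain

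$$
\langle y,1/\rho_m\rangle\lesssim D+p+\Delta(y)\qquad(K/4\le m\le K). \tag{23}
$$

This is the first half of (i).

For (iii), sum (5) over all regular steps, with a point $y$ such that $\Delta(y)=0$. Bound $\Delta$ by $\kappa$ at $v_1$ and at the irregular steps. With (22), this gives $\sum_{j\le K}\Delta(v_j)\lesssim K(D+p)+n\eta K\kappa$. Since $k\Delta(\rho_k)=\sum_{j\le k}\Delta(v_j)$, claim (iii) follows.

**Step 3: the mixture.** Let $k\ge K/4$ be regular. By Cauchy–Schwarz, (21) and (23),

$$
\tfrac32t_k\langle v_{k+1},1/z_k\rangle\le C\sqrt{\frac{u_k}\eta\big(D+p+\Delta(v_{k+1})\big)}\le\tfrac12\big(D+p+\Delta(v_{k+1})\big)+\frac{C^2u_k}{2\eta}.
$$

Substituting into (5) gives

$$
\Delta(v_{k+1})+\langle y,1/z_k\rangle\lesssim D+p+\Delta(y)+u_k/\eta. \tag{24}
$$

Fix $K/2\le m\le K$. By (20), one of the $\lceil1/\eta\rceil$ steps $k$ preceding $m$ has $u_k+u'_k\lesssim\eta D$. By (3), this step is regular and satisfies $k\ge K/4$. Also $x_m\ge(1-\eta)^{m-k}x_k\ge x_k/8$ and $\rho_m\ge\rho_k/4$, so $z_m\gtrsim z_k$. Now (24) gives the second half of (i).

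We always have $\Delta(v_{k+1})\le\kappa$. If $\lambda>0$, then $z_k\ge\lambda$, and (5) gives $\Delta(v_{k+1})\lesssim p+n+1/\lambda$ for $k\ge K/4$. So $\Delta(v_{k+1})\lesssim p+\omega$, which is the second claim of (ii). Using this at irregular steps and (24) at regular ones,

$$
\Delta(v_{k+1})\lesssim D+p+(1/\eta+\omega)(u_k+u'_k)\qquad(K/4\le k<K).
$$

With $j=\lceil K/4\rceil$, we have

$$
\Delta(x_m)\le\kappa(1-\eta)^{m-j}+\eta\sum_{k=j}^{m-1}(1-\eta)^{m-1-k}\Delta(v_{k+1}).
$$

The first term is at most $1$, because $\eta K\ge C_0\log\kappa$. Summing the rest by blocks with (20) gives $\Delta(x_m)\lesssim D+p+\eta D\omega$. This completes (ii). ∎

### A.3 Proof of Theorem 2

The first two claims are parts (i) and (ii) of Proposition 1 at $k=K$.

For the last claim, let $t_k=1$ and $p=\delta=0$. Put $F(y)=-\Delta(y)+\sum_i\log y_i$, whose maximizer on $\mathcal Y$ is $y^\circ=d^\circ+\lambda$, and let $\Phi(y)=F(y^\circ)-F(y)$. First-order optimality gives $\Phi(y)\ge\sum_i\psi(y_i/y^\circ_i)$, so it suffices to bound $\Phi(\rho_K)$.

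Write $x,\rho,z,v$ for $x_k,\rho_k,z_k,v_{k+1}$. We use $1/x+1/\rho\ge2/z$, then (5), then $u-1\ge\log u$:

$$
\begin{aligned}
\langle\nabla F(x),v-x\rangle+\langle\nabla F(\rho),v-\rho\rangle
&\ge\Delta(x)+\Delta(\rho)-2\Delta(v)+2\sum_i(v_i/z_i-1)\\
&\ge\Delta(x)+\Delta(\rho)-2\Delta(y^\circ)+2\sum_i(y^\circ_i/z_i-1)\\
&\ge\Phi(x)+\Phi(\rho).
\end{aligned} \tag{25}
$$

Let $\Gamma=D+\kappa$ and $k_0=\lceil C_0D/\eta\rceil\le K$. For $k_0\le k\le K$, condition (3) holds with $k$ as the horizon, so (i) gives $\langle y,1/z_k\rangle\lesssim\Gamma$ for all $y\in\mathcal Y$. In particular, $z_k/x_k=\rho_k/z_k$ and $z_k/\rho_k=x_k/z_k$ are $\lesssim\Gamma$. Hence $\langle y,1/x_k+1/\rho_k\rangle\lesssim\Gamma^2$, and also $\Phi(x_k),\Phi(\rho_k)\lesssim\Gamma^2$.

Since $\log(1+b)\ge b-b^2$ for $b\ge-1/2$,

$$
\begin{aligned}
\Phi(x_{k+1})/\eta&\le\Phi(x)/\eta-\langle\nabla F(x),v-x\rangle+C\eta\Gamma^4,\\
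(k+1)\Phi(\rho_{k+1})&\le(k+1)\Phi(\rho)-\langle\nabla F(\rho),v-\rho\rangle+C\Gamma^4/(k+1).
\end{aligned}
$$

Adding these and using (25) shows that $\Phi(x_k)/\eta+k\Phi(\rho_k)$ grows by at most $O(\eta\Gamma^4)$ per step. Its value at $k_0$ is $O(\Gamma^3/\eta)$. Thus $K\Phi(\rho_K)\lesssim\Gamma^3/\eta+K\eta\Gamma^4$, which proves the claim. ∎

## B Proof of Theorem 3

In this appendix, $x_k$, $\rho_k$ and $y_k$ are the masses that the mixture, the cover and the maximizer of $L_k$ give to the worse action. Put $m_k=\tau_k/(2H)$ and $m=m_K\le1/20$. Then $m/2\le m_k\le m$ on $[K,4K]$, and $Km^{3/2}\ge1$ by assumption. The optimality condition for $y_k$ is

$$
\frac{m_k}{\sqrt{y_k\rho_k}}=1+\frac{m_k}{\sqrt{(1-y_k)(1-\rho_k)}}. \tag{26}
$$

It implies $y_k\rho_k\le m^2$ on $[K,4K]$. With the expansion (10), it also implies $\mathrm{Gap}_k\ge H(\sqrt{x_k}-\sqrt{y_k})^2$.

Let $\varepsilon$ be a small absolute constant. It suffices to derive a contradiction from

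$$
|\sqrt{x_k}-\sqrt{y_k}|\le\alpha:=\frac{\varepsilon}{K\sqrt m}\qquad\text{for all }K\le k\le4K. \tag{27}
$$

Note that $\alpha\le\varepsilon m$ and $\alpha\le\varepsilon/\sqrt K$. Under (27), if $x$ and $y$ move in opposite directions between two times in $[K,4K]$, then $\sqrt x$ and $\sqrt y$ each change by at most $2\alpha$.

First, some $j\in[K,2K]$ has $x_j\le3/4$. Otherwise $y_k\ge1/2$ and $\rho_k\le2m^2\le1/200$ throughout $[K,2K]$. Then $3/4<x_K\le1/2+\eta K\rho_K$ gives $\eta K\ge50$. Consequently $\sum_{k\le2K}x_k\le1/\eta+2K\rho_{2K}<3K/4$, a contradiction. Fix such a $j$.

**Case 1: the planner returns the worse action at some step in $[j,2j)$.** Let $k$ be the first such step. Then $x_k\le3/4$ and $y_k\le4/5$. In this step $x$ and $\rho$ increase, and $y$ decreases by (26). So $\sqrt x$ and $\sqrt y$ each change by at most $2\alpha$.

Suppose $y_k<m$. Then $x_k\le2m\le1/10$. Since $x_k\ge\frac12(1-4K\eta)$, we have $\eta\ge1/(5K)$, and so $x_{k+1}-x_k\ge1/(6K)$. Therefore

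$$
\sqrt{x_{k+1}}-\sqrt{x_k}\ge\sqrt{2m+1/(6K)}-\sqrt{2m}\gtrsim\frac1{K\sqrt m},
$$

which exceeds $2\alpha$ for small $\varepsilon$.

Suppose instead that $y_k\ge m$. Then $\rho_k\le m$, so $\rho_{k+1}/\rho_k\ge1+1/(5Km)$. Rewrite (26) as

$$
\sqrt{\frac{1-y_k}{y_k\rho_k}}=\frac{\sqrt{1-y_k}}{m_k}+\frac1{\sqrt{1-\rho_k}}.
$$

The right side increases in this step, so $(1-y)/y$ grows by a factor of at least $1+1/(5Km)$. As $y_k\le4/5$, this gives $y_k/y_{k+1}\ge1+1/(25Km)$. Hence $\sqrt{y_k}-\sqrt{y_{k+1}}\gtrsim1/(K\sqrt m)$, which again exceeds $2\alpha$.

**Case 2: the planner returns the better action throughout $[j,2j)$.** Then $\rho_{2j}=\rho_j/2$ and $x_{2j}=(1-\eta)^jx_j$. From time $j$ to time $2j$, the weight $m_k/\sqrt{\rho_k}$ does not decrease, because $c\le1/2$, while $m_k/\sqrt{1-\rho_k}$ decreases. By (26), $y_{2j}\ge y_j$. So $\sqrt x$ and $\sqrt y$ each change by at most $2\alpha$ between these times.

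Suppose $\eta\ge1/(5K)$. Then $\sqrt{x_{2j}}\le e^{-1/10}\sqrt{x_j}$, which forces $\sqrt{x_j}\lesssim\alpha$ and hence $\sqrt{y_j}\lesssim\alpha$. On the other hand, $1-\rho_j\ge1/(4K)$ because $\pi_1$ is uniform, and $y_j\le4/5$. So (26) gives $1/\sqrt{y_j}\le2/m+\sqrt{20K}\lesssim\varepsilon/\alpha$. The two bounds are incompatible for small $\varepsilon$.

Suppose finally that $\eta<1/(5K)$. Then $x_j\ge3/10$, so $y_j\in[1/4,4/5]$ and $y_{2j}=y_j+O(\alpha)$. By (26),

$$
\chi_k:=\sqrt{\frac{y_k\rho_k}{(1-y_k)(1-\rho_k)}}=1-\frac{\sqrt{y_k\rho_k}}{m_k}.
$$

Since $\rho$ halves, the first expression gives $\chi_{2j}\le\frac34\chi_j$. Since $\sqrt{\rho_k}/m_k$ does not increase and $\sqrt{y_j\rho_j}/m_j\le1$, the second gives $\chi_{2j}\ge\chi_j-O(\alpha)$. Thus $\chi_j\lesssim\alpha\le\varepsilon m$. But the right side of (26) is at least $1+m/2$, so $\chi_j\ge m/3$. This is a contradiction for small $\varepsilon$.

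Hence (27) fails, and some $k\in[K,4K]$ has $\mathrm{Gap}_k\ge H\alpha^2=2\varepsilon^2H^2/(\tau K^{2-c})$. ∎
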